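# Spectral Signatures on a Generic Shared Dictionary: 2p+1 eigenvalues identify infinite-rank dynamics up to time reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Related dynamical systems are often compared by projecting their conditional mean operators onto a shared dictionary and keeping a few eigenvalues. Physical parameters can be recovered from these signatures in experiments, although very different systems can have the same exact spectrum.

We prove an embedding theorem for such signatures. Consider a $p$-dimensional family of stationary systems that have atomless invariant laws, move almost surely, and satisfy an infinite-rank condition. The rank condition is automatic for deterministic maps, reversible diffusions, and resolvents of continuous-time Markov processes. Take as dictionary a sufficiently wide shallow network with analytic neurons and $d\ge 2p+2$ outputs. For almost all weights, two systems that share any $2p+1$ eigenvalues are equal or are time reversals of each other. No genericity is required of the systems, and neither threshold can be lowered in general. For compact, smooth, regular families, the parameter is a Lipschitz function of the signature and inherits the estimation rate of the covariance matrices.

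## 1 Introduction

The conditional mean operator (CMO) of a stationary dynamical system maps an observable of the future state $Y$ to its prediction from the present state $X$:
$$[\mathsf E_{Y\mid X}f](x)=\mathbb E[f(Y)\mid X=x].$$
Chemlal et al. (2026) represent the CMOs of many systems on shared neural dictionaries. They then recover two parameters of a turbulent plasma by regression on estimated eigenvalues alone. Germain et al. (2026) also observe that these eigenvalues track the physical parameters. The guarantees of Chemlal et al. concern the accuracy of the operators and leave open whether a short list of eigenvalues determines the system.

For exact eigenvalues, it does not. Translating a potential leaves the spectrum of its Langevin dynamics unchanged, and all Bernoulli automorphisms have unitarily equivalent Koopman operators. The eigenvalues computed in a multi-task pipeline are different objects, because every system is compressed onto the *same* functions, each in its *own* inner product. We show that for a generic dictionary, these eigenvalues lose only the direction of time.

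**Contributions.** We work with $p$-dimensional families satisfying (A1)–(A2) and dictionaries satisfying (A3) below. **(1)** We prove that for almost every sufficiently wide network with at least $2p+2$ outputs, any $2p+1$ eigenvalues determine the system within the family, up to time reversal. **(2)** We construct families on which both thresholds are necessary, whatever the dictionary. **(3)** We prove Lipschitz stability for compact, smooth, regular families and deduce a rate for parameter identification. **(4)** We verify the assumptions for Langevin and chaotic families whose exact spectra carry no information.

**Paper organization.** Section 2 defines spectral signatures. Section 3 states the results and relates them to earlier work, and Section 4 gives applications. The appendices contain the general statement and all proofs.

## 2 Background on spectral signatures: definition and estimation

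**Systems and observables.** Let $\mathcal X$ be a standard Borel space. A *system* is the law $\rho$ of a pair $(X,Y)\in\mathcal X^2$ whose two marginals equal the same law $\pi$. Its time reversal $\rho^\top$ is the law of $(Y,X)$. We call $\rho$ *reversible* if $\rho=\rho^\top$, and we call $\rho,\rho'$ *equivalent* if $\rho'\in\{\rho,\rho^\top\}$.

Observables belong to a real Banach algebra $F$ of bounded Borel functions. We assume that $F$ contains the constants, generates the Borel $\sigma$-field, and satisfies $\|f\|_\infty\le\|f\|_F$. By the monotone class theorem, $F$ is dense in $L^2$ of every finite measure.

Let $\mathcal B$ be the Banach space of continuous bilinear forms on $F$. We identify $\rho$ with the form $(f,g)\mapsto\mathbb E[f(X)g(Y)]$, and we measure dimensions of families in the norm of $\mathcal B$. This distance is at most a constant times total variation. It is also at most a constant times the 1-Wasserstein distance when $\|\cdot\|_F$ controls Lipschitz constants. A family depending in a Lipschitz way on a parameter in a bounded subset of $\mathbb R^p$ has upper box dimension at most $p$.

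**Covariance forms.** To a system we attach
$$G(f,g)=\operatorname{Cov}(f(X),g(X)),\qquad C(f,g)=\operatorname{Cov}(f(X),g(Y)).$$
We write $C=S+A$ with $S$ symmetric and $A$ skew. Primes denote the forms of $\rho'$. For a dictionary $\Phi=(\phi_1,\dots,\phi_d)\in F^d$ and a form $B$, let $B[\Phi]$ be the matrix $(B(\phi_i,\phi_k))_{i,k}$.

**Spectral signature.** Fix a ridge parameter $\varepsilon\ge0$. The *signature* of $\rho$ is the multiset of the $d$ complex eigenvalues of
$$(G[\Phi]+\varepsilon I)^{-1}C[\Phi].\tag{1}$$
By Cauchy–Schwarz, they lie in the closed unit disc. Shared eigenvalues are always counted with multiplicity.

Matrix (1) is the population matrix of centered extended dynamic mode decomposition (Williams et al., 2015). It is similar to the whitened population matrix of the T-CMO estimator of Chemlal et al., taken with the same dictionary on both sides and before rank truncation. In practice it is estimated from empirical covariances.

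Time reversal transposes $C[\Phi]$ and preserves $G[\Phi]$. Equivalent systems therefore have the same signature for every dictionary.

## 3 Identification from spectral signatures

### 3.1 An embedding theorem for eigenvalues

**Assumptions.** We consider a family $\mathcal R$ of systems and a family of neurons $h_y\in F$, $y\in\mathbb R^q$.

**(A1) Atomless, moving states.** For each system in $\mathcal R$, the law $\pi$ has no atoms and $Y\ne X$ almost surely.

**(A2) Infinite rank.** For any two systems in $\mathcal R$, possibly equal, the form $S+S'$ has infinite rank.

**(A3) Analytic universal neurons.** The map $y\mapsto h_y$ is real analytic into $F$. Its values and the constants span a dense subspace of $F$.

Some rank condition is needed: if $C$ has rank $r$, at least $d-r$ eigenvalues vanish for every dictionary. Proposition 1 shows that (A2) follows from (A1) for the main classes of dynamics. We assume neither mixing, nor compactness of the operators, nor overlap between the invariant laws.

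Assumption (A3) holds on a box or a compact smooth submanifold of $\mathbb R^D$, with $F=C^k$ and $h_{(w,b)}(x)=\sigma(w\cdot x+b)$, for any analytic nonpolynomial $\sigma$ (Pinkus, 1999). This includes tanh, SiLU, GELU and Fourier features. On $\mathbb R^D$ it holds with $F=\mathbb R\oplus C_0^k$ and $h_y(x)=e^{-|x-y|^2}$.

**Generic dictionaries.** We consider dictionaries of width $n$,
$$\Phi=\Phi_0+W\,(h_{y_1},\dots,h_{y_n})^\top,\qquad W\in\mathbb R^{d\times n},\quad\Phi_0\in F^d.\tag{2}$$
A property holds for *almost every dictionary* if, for Lebesgue almost every $(y_1,\dots,y_n)$ and every $\Phi_0$, it holds for Lebesgue almost every $W$. The choice $\Phi_0=0$ gives a shallow network. Taking a trained $\Phi_0$ and small $W$ gives an arbitrarily small perturbation of a learned dictionary.

**Theorem 1 (Identification; see Theorem 4 for the general form).** *Assume (A1)–(A3), and let $\mathcal R$ have upper box dimension at most $p\in\mathbb N$. Let*
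$$d\ge2p+2,\qquad n\ge14d(2p+7).$$
*For almost every dictionary, any two inequivalent systems of $\mathcal R$ have well-defined signatures with at most $2p$ eigenvalues in common. If all systems are reversible, $d\ge2p+1$ suffices.*

*Moreover, if $\rho\in\mathcal R$ is fixed in advance, then for almost every dictionary it shares at most $p$ eigenvalues with each inequivalent system of $\mathcal R$.*

Thus $2p+1$ eigenvalues determine the invariant law and, up to reversal, the transition law. They need not be labeled, and they may be selected by any rule, for instance as the slowest modes of a much larger dictionary.

**Theorem 2 (Optimality).** *For every $p\ge1$, there are two compact families of box dimension $p$ on the circle with the following properties. Each satisfies (A1)–(A2) and has pairwise inequivalent members. For every dictionary for which (1) is defined:*

1. *The first family, which is reversible, has two members with the same $\min(d,2p)$ largest eigenvalues.*
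2. *If $d\le2p+1$, the second family has two members with the same entire signature.*

**Proof strategy.** The main task is to show that sharing $m$ eigenvalues imposes $m$ conditions on the dictionary. This must hold for every pair of systems, including pairs that differ by a rank-one form.

We first show that $G[\Phi]$ and $S[\Phi]$ can be varied freely while suitable remainders stay fixed to first order. Sending these two matrices to infinity along weighted directions can only increase the dimension of the coincidence set. In the hardest case, the limit is the set of symmetric matrix pencils that share $m$ roots with a principal minor. We bound its dimension by induction, removing one eigenvector at a time.

**Related work.** The count $2p+1$ goes back to Whitney's embedding theorem. It appears in delay embeddings (Takens, 1981; Sauer et al., 1991) and in identification from generic experiments (Sontag, 2002). The count $p+1$ appears in the probabilistic embedding theorem of Barański et al. (2020). Botvinick-Greenhouse and Yang (2026) use embedding theorems to recover transport maps and vector fields from measure-valued data.

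The closest result we know is that of Wieck-Sosa and Shalizi (2026), who identify noisy $p$-parameter dynamic models from $2p+1$ random features. Separately drawn features can be perturbed one at a time, whereas every eigenvalue of (1) depends on the whole dictionary. This changes the answer: time reversal becomes invisible, and $2p+1$ dictionary functions can fail. Our Lemma 6, on the hidden layer, is a version of the finite witness arguments of Sontag (2002) and Amir et al. (2023).

On the spectral side, exact eigenvalues classify ergodic systems with discrete spectrum up to isomorphism (Halmos and von Neumann, 1942). Convergence theory for growing dictionaries (Korda and Mezić, 2018) asks how well (1) approximates one operator. Neither addresses identification within a family at a fixed dictionary size.

### 3.2 Stability and statistical guarantees

Let $\Theta\subset\mathbb R^p$ be compact, and let $\theta\mapsto\rho_\theta\in\mathcal B$ be a $C^2$ family of systems on a neighborhood of $\Theta$. Call a directional derivative $\dot\rho$ at $\rho$ *regular* if it is nonzero and, in case $\rho$ is reversible, not skew. Call the family *regular* if distinct parameters in $\Theta$ give inequivalent systems and all derivatives on $\Theta$ in nonzero directions are regular.

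Write $\chi_\theta$ for the monic characteristic polynomial of (1), and use the Euclidean norm on coefficients. Regularity is necessary for the next result, since $\chi_\theta$ has zero derivative in a nonregular direction for every dictionary.

**Theorem 3 (Stability).** *Assume (A1)–(A3) for a regular family $\{\rho_\theta:\theta\in\Theta\}$ as above, with $d,n$ as in Theorem 1. For almost every dictionary, there is $\kappa>0$ such that*
$$\|a-a'\|\ge\kappa\,|\theta-\theta'|\tag{3}$$
*whenever $\theta,\theta'\in\Theta$ and $a,a'$ are monic complex divisors of $\chi_\theta,\chi_{\theta'}$ of the same degree $k\ge2p+1$.*

In particular, if $2p+1$ eigenvalues of two systems can be matched within $\delta$, their parameters are within $O(\delta)$.

Now let $\widehat\chi$ be the monic polynomial whose roots are the $d$ eigenvalues estimated from a trajectory of length $T$. Let $\widehat\theta$ minimize $\|\chi_\theta-\widehat\chi\|$ over $\Theta$. If the true parameter is $\theta$, then (3) gives
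$$|\widehat\theta-\theta|\le\frac2\kappa\|\widehat\chi-\chi_\theta\|.$$
The coefficients of $\chi_\theta$ are smooth functions of the two covariance matrices. If these are estimated with error $O_{\mathbb P}(T^{-1/2})$, so is $\theta$, even at multiple eigenvalues.

## 4 Applications

**Proposition 1.** *Assume (A1). Then (A2) holds for any family whose members each have one of the following forms:*

1. *$Y=\varphi(X)$ for a measure-preserving map $\varphi$.*
2. *$(X,Y)=(X_0,X_\tau)$ for a stationary reversible Markov process and a fixed $\tau>0$.*
3. *$(X,Y)=(X_0,X_\tau)$ for a stationary Markov process and an independent exponential time $\tau$ of rate $\mu>0$.*

*In cases 2 and 3, time is continuous and the semigroup is assumed strongly continuous on $L^2(\pi)$.*

**Generator eigenvalues.** In case 3 the CMO is $\mu(\mu-\mathcal L)^{-1}$, where $\mathcal L$ is the generator. This is the operator targeted by the Laplace estimator used by Chemlal et al. It determines $\mathcal L$, and its eigenvalues are converted by the injective map $z\mapsto\mu(1-1/z)$. Theorem 1 therefore applies to the generator eigenvalues obtained from the full compressed resolvent. This covers nonreversible diffusions and deterministic flows satisfying (A1).

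**Langevin dynamics.** Stationary overdamped Langevin dynamics with smooth confining potentials satisfy (A1) and fall under case 2. Five eigenvalues thus identify the members of any Lipschitz family with two bounded parameters. An example is the planar family $V(\cdot-\theta)$, whose exact spectra all coincide.

**Chaotic dynamics.** Let $\theta\mapsto\varphi_\theta$ be a smooth injective family of smooth area-preserving maps close to a hyperbolic automorphism of the two-torus. Suppose $\partial_v\varphi_\theta\not\equiv0$ for $v\ne0$. These maps are Bernoulli, so their exact $L^2$ spectra say nothing about $\theta$. With $F=C^3$, the family $\rho_\theta(f,g)=\int f\cdot(g\circ\varphi_\theta)$ is $C^2$ and regular. Theorems 1 and 3 both apply on compact parameter sets.

## 5 Conclusion

Under (A1)–(A3), $2p+1$ eigenvalues on a generic shared dictionary form a complete descriptor of a $p$-dimensional family up to time reversal, and this number is optimal.

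The results do not cover a system-dependent rank truncation applied before computing eigenvalues, and they guarantee nothing for an unperturbed trained dictionary. The constant $\kappa$ is not explicit. It must become small if the computed eigenvalues approach the exact ones on an isospectral family. A natural next question is how to train a dictionary to make $\kappa$ large.

## Appendix A. General statement

**Setting.** A *pencil* is a matrix whose entries are linear forms in $(s,t)$. The determinant of a $d\times d$ pencil belongs to the space $\mathcal H_d\cong\mathbb C^{d+1}$ of binary forms of degree $d$.

For $1\le m\le d$, let $\Sigma_m\subset\mathcal H_d^2$ be the set of pairs divisible by a common nonzero form of degree $m$. This is a closed algebraic set, because the common divisor ranges over a projective space. It is invariant under $(\chi,\psi)\mapsto(a\chi,b\psi+c\chi)$ when $ab\ne0$.

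To a system and a dictionary we attach
$$P=s(G[\Phi]+\varepsilon I)-tC[\Phi],\qquad\chi=\det P.$$
A *comparison* is an element of $\mathcal B^2$ of one of two kinds.

- A *pair* $(\rho,\rho')$ consists of inequivalent systems of $\mathcal R$. We set $\psi=\det P'$.
- A *tangent* $(\rho,\dot\rho)$ consists of $\rho\in\mathcal R$ and a regular derivative of a $C^1$ curve of systems through $\rho$. We let $\psi$ be the derivative of $\det P$ along the curve.

**Theorem 4.** *Assume (A1)–(A3). Let $\mathcal Q$ be a set of comparisons with Hausdorff dimension $\dim_H\mathcal Q<m$, where $m\ge1$ is an integer. Let $d\ge m+1$ and $n\ge14d(m+6)$. For almost every dictionary and every comparison in $\mathcal Q$, the Gram matrices of the systems involved are invertible and $(\chi,\psi)\notin\Sigma_m$. If all these systems are reversible, $d\ge m$ suffices.*

## Appendix B. Common roots of symmetric pencils

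This appendix works over $\mathbb C$. Transposition and orthogonality refer to the bilinear form $x^\top y$. Let $\mathcal P_d$ be the space of pencils $M=sM_0-tM_1$ with $M_0,M_1$ symmetric $d\times d$ matrices. The empty set has infinite codimension.

**Proposition 2.** *Fix $1\le m\le d$ and pencils $E,E'$, not necessarily symmetric. Let $\chi=\det(M+E)$. In each case below, the set $\{M\in\mathcal P_d:(\chi,\psi)\in\Sigma_m\}$ has codimension at least $m$. Derivatives are taken at $\tau=0$.*

- **(a)** *$\psi=\det(asM_0-btM_1+E')$, where $ab\ne0$ and $|a|\ne|b|$.*
- **(a′)** *$\psi=\partial_\tau\det\big(M+E+\tau(M\circ L+E')\big)$, where $L$ is a nonscalar linear map of $(s,t)$.*
- **(b)** *$\psi=\det(M+E+E')$ or $\psi=\partial_\tau\det(M+E+\tau E')$, where $E'+E'^\top\ne0$.*
- **(c)** *$m\le d-1$, and $E=tK$, $E'=tK'$ with $K,K'$ skew. Either $\psi=\det(M+E')$ and $K'\ne\pm K$, or $\psi=\partial_\tau\det(M+E+\tau E')$ and $K,K'\ne0$.*

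We use two known results. The first is Chevalley's theorem: the local dimension of the fibers of an algebraic map is upper semicontinuous on the source. The second is due to Waterhouse (1984): the set $\{M\in\mathcal P_d:\det M\equiv0\}$ has codimension $d+1$.

**Lemma 1 (Degeneration).** *Give the coordinates of $\mathbb C^N$ positive integer weights. Let $\chi,\psi:\mathbb C^N\to\mathcal H_d$ be nonzero polynomial maps, with homogeneous parts of highest weight $\chi^{\rm top},\psi^{\rm top}$. Then*
$$\dim\{(\chi,\psi)\in\Sigma_m\}\le\dim\{(\chi^{\rm top},\psi^{\rm top})\in\Sigma_m\}.$$

*Proof.* This is the usual degeneration to initial forms. Let $\delta_\tau$ be the weighted dilation, and let $k,k'$ be the highest weights. The pair $(\tau^k\chi(\delta_\tau^{-1}x),\tau^{k'}\psi(\delta_\tau^{-1}x))$ is polynomial in $(\tau,x)$ and equals the pair of top parts at $\tau=0$.

Let $Z_\tau$ be the set of $x$ that it sends into $\Sigma_m$. Then $Z_\tau=\delta_\tau Z_1$ for $\tau\ne0$. Take $x\in Z_1$ of maximal local dimension. Since $(\tau,\delta_\tau x)\to(0,0)$, semicontinuity gives $\dim Z_0\ge\dim Z_1$. ∎

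**Lemma 2.** *Under $\det:\mathcal P_d\to\mathcal H_d$, the preimage of an algebraic set of codimension $k$ has codimension at least $k$.*

*Proof.* The determinant is homogeneous. By the same dilation argument, no fiber has larger dimension than the zero fiber. Every fiber thus has codimension at least $d+1=\dim\mathcal H_d$, and the claim follows. ∎

**Lemma 3.** *For $\chi\in\mathcal H_d$, let $\psi=\chi(as,bt)$ with $a,b$ as in (a), or let $\psi=\partial_\tau\,\chi\circ(I+\tau L)$ with $L$ as in (a′). Then $\{\chi:(\chi,\psi)\in\Sigma_m\}$ has codimension at least $m$.*

*Proof.* Let $\chi\ne0$ belong to this set. At most $d-m$ of its distinct roots have smaller multiplicity in $\psi$ than in $\chi$.

In the first case, put $c=a/b$. The distinct roots $z=s/t\in\mathbb C\setminus\{0\}$ split into maximal strings $z,cz,\dots,c^kz$. The last element of a string is not a root of $\psi$, so there are at most $d-m$ strings.

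In the second case, differentiation lowers the multiplicity of a linear factor $\ell$ unless $\ell\circ L$ is a multiple of $\ell$. Up to scale, at most two linear forms have this property. So $\chi$ has at most $d-m$ other distinct roots.

In both cases, $\chi$ is determined by a scalar, at most $d-m$ points, and one of finitely many combinatorial patterns. The set has dimension at most $d+1-m$. ∎

The next lemma is the main step. Its case distinction is the Hautus controllability test from linear systems theory.

**Lemma 4 (Principal minors).** *Let $1\le j\le d$, let $\ell$ be a nonzero linear form, and let $M^{(j)}$ be $M$ without its first $j$ rows and columns. Then*
$$\{M\in\mathcal P_d:(\det M,\ \ell^j\det M^{(j)})\in\Sigma_m\}$$
*has codimension at least $\min(m,d-j+1)$.*

*Proof. Step 1 (normalization).* The pencils with $\det M\equiv0$ have codimension $d+1$. Every other pencil is invertible at one of $d+1$ fixed projective points where $\ell\ne0$. After a linear change of $(s,t)$, we may therefore assume that $M_0$ is invertible and $\ell=s$. We set $(s,t)=(z,1)$.

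For $U\in\mathbb C^{d\times j}$, define
$$\psi_{M,U}=\det M\cdot\det(U^\top M^{-1}U).$$
By Jacobi's identity, this equals $\det M^{(j)}$ when $U$ consists of the first $j$ basis vectors. The action $(M,U)\mapsto(g^\top Mg,g^\top U)$ of $GL_d$ multiplies both $\det M$ and $\psi_{M,U}$ by $(\det g)^2$. Hence, if $U$ has rank $j$ and the columns of $R$ form a basis of $\ker U^\top$, then
$$\psi_{M,U}=c\,\det(R^\top MR)\quad\text{for a constant }c\ne0.\tag{4}$$

The action is transitive on full-rank matrices $U$, and also on invertible symmetric matrices $M_0$. The codimension with $U$ fixed thus equals the codimension with $U$ free of full rank and $M_0=I$ fixed.

Write $M=zI-H$, $\chi_H=\det M$ and $\psi_{H,U}=\psi_{M,U}$. It suffices to prove that, for all $d\ge0$ and all integers $m$,
$$Z(d,m)=\{(H,U)\in\mathrm{Sym}_d\times\mathbb C^{d\times j}:\deg\gcd(\chi_H,z^j\psi_{H,U})\ge m\}$$
has codimension at least $\min(m,d-j+1)$.

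We induct on $d$. The claim is trivial if $d<j$ or $m\le0$. Otherwise, rank-deficient matrices $U$ have codimension $d-j+1$ and may be discarded.

*Step 2 (an eigenvector of $H$ lies in $\ker U^\top$).* Fix a line $\mathbb Cw$. The conditions $Hw\in\mathbb Cw$ and $U^\top w=0$ define a linear space of codimension $d-1+j$. On it, write $Hw=\lambda w$.

If $w^\top w\ne0$, set $e=1$ and $\bar V=w^\perp$. If $w^\top w=0$, set $e=2$ and $\bar V=w^\perp/\mathbb Cw$. In both cases, $\bar V$ has dimension $d-e$ and carries a nondegenerate symmetric form.

The pair $(H,U)$ induces a pair $(\bar H,\bar U)$ on $\bar V$. This correspondence is linear. It is also surjective, because $\bar V$ can be realized as an orthogonal direct summand contained in $w^\perp$. The space $w^\perp$ is $H$-invariant, and $H$ acts by $\lambda$ on $\mathbb C^d/w^\perp$. Therefore
$$\chi_H=(z-\lambda)^e\chi_{\bar H},\qquad U^\top(z-H)^{-1}U=\bar U^\top(z-\bar H)^{-1}\bar U.$$
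It follows that $(H,U)\in Z(d,m)$ implies $(\bar H,\bar U)\in Z(d-e,m-e)$.

Lines of type $e$ form a family of dimension $d-e$. By induction, this part of $Z(d,m)$ has codimension at least
$$(d-1+j)-(d-e)+\min(m-e,\ d-e-j+1)=j-1+\min(m,d-j+1).$$

*Step 3 (no eigenvector lies in $\ker U^\top$).* Fix $H$, and write $\gcd(\chi_H,z^j)=z^i$. Membership in $Z(d,m)$ forces $\deg\gcd(\chi_H,\psi_{H,U})\ge m-i$. So $\psi_{H,U}$ lies in a finite union of linear spaces of polynomials of degree at most $d-j$, each of codimension at least
$$k=\min(m-i,d-j+1).$$
We claim that the corresponding matrices $U$ have codimension at least $k$. If $d=j$, this is immediate, since $\psi_{H,U}$ is a nonzero constant.

Otherwise, by (4), the condition depends only on $\ker U^\top$, so we may count codimension among its bases $R$. We show that the map $R\mapsto(R^\top R,R^\top HR)$ is a submersion at the bases under consideration.

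A pair of symmetric matrices $(K_0,K_1)$ annihilates the image of its differential exactly when $RK_0+HRK_1=0$. Put $K=RK_1R^\top$. Both $K$ and $HK=-RK_0R^\top$ are symmetric, so $HK=KH$. The range of $K$ is then an $H$-invariant subspace of $\ker U^\top$. It contains no eigenvector, so it is zero. Hence $K_1=0$ and $K_0=0$.

Lemma 2, in size $d-j$, now proves the claim.

Finally, $\{H:z^i\mid\chi_H\}$ is an algebraic cone whose intersection with the diagonal matrices has codimension $i$ among them. It therefore has codimension at least $i$. Since $i+k\ge\min(m,d-j+1)$, the induction is complete. ∎

**Proof of Proposition 2.** We first apply Lemma 1 with all weights equal to one. In every case, $\chi^{\rm top}=\det M$.

*Cases (a) and (a′).* Here $\psi^{\rm top}$ is obtained from $\det M$ by one of the two operations of Lemma 3. Lemmas 2 and 3 give the result.

*Case (b).* In the first alternative, replace $\psi$ by $\psi-\chi$. In both alternatives, the part of degree $d-1$ is then $\operatorname{tr}(\operatorname{adj}(M)E')$, and there is no higher part. After a congruence, we may assume $\ell=E'_{11}\ne0$.

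Give the $(i,k)$ entries of $M_0$ and $M_1$ the weight $w_i+w_k$, where $w_1=1$ and all other $w_i=2$. Then $\det M$ is homogeneous, and the $(i,k)$ cofactor has weight $2\sum_lw_l-w_i-w_k$. The trace above is therefore nonzero, with top part $\ell\det M^{(1)}$. Apply Lemma 1 again, then Lemma 4 with $j=1$.

*Case (c).* By transposition, $\det(M+tK)$ is even in $K$. Its part of degree $d-2$ in $M$ is
$$t^2\sum_{|I|=|J|=2}\pm\det K_{I,J}\,\det M_{I^c,J^c}.$$
Take $w_1=w_2=1$ and all other $w_i=2$. The term of highest weight has $I=J=\{1,2\}$ and equals $t^2K_{12}^2\det M^{(2)}$.

In the first alternative, again replace $\psi$ by $\psi-\chi$. The two degenerations then give $c\,t^2\det M^{(2)}$, where
$$c=(K'-K)_{12}(K'+K)_{12}\qquad\text{or}\qquad c=2K_{12}K'_{12}.$$
A generic preliminary congruence ensures $c\ne0$. Lemma 4 with $j=2$ gives codimension at least $\min(m,d-1)=m$. ∎

## Appendix C. Proof of Theorem 4

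We now work over $\mathbb R$ and use the standard dimension theory and smooth cell decomposition of semialgebraic sets (Bochnak et al., 1998). We also use two facts about Hausdorff dimension: locally Lipschitz maps do not increase it, and $\dim_H(Z\times\mathbb R^k)\le\dim_HZ+k$.

**Lemma 5.** *Let $\rho,\rho'$ satisfy (A1). If $\alpha G+\alpha'G'+\beta S+\beta'S'$ has finite rank, then $\alpha\pi+\alpha'\pi'=0$ and $\beta S+\beta'S'$ has finite rank.*

*Proof.* Put $\nu=\pi+\pi'$. All the forms extend boundedly to $L^2(\nu)$ without changing rank. Removing the centering changes each by a form of rank one. The uncentered combination is integration against the signed measure
$$\operatorname{diag}_*(\alpha\pi+\alpha'\pi')+\tfrac\beta2(\rho+\rho^\top)+\tfrac{\beta'}2(\rho'+\rho'^\top).$$
A bounded finite-rank form has a kernel $\sum_iu_i(x)v_i(y)$ with respect to $\nu\otimes\nu$. Since $\nu$ is atomless, the measure above vanishes on subsets of the diagonal. By (A1), this gives $\alpha\pi+\alpha'\pi'=0$. Then $\alpha G+\alpha'G'$ has rank at most two, which proves the second claim. ∎

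**Lemma 6 (Hidden layers preserve ranks).** *Assume (A3). Let $\mathcal M\subset\mathcal B$ consist of forms that vanish when either argument is constant. Let $k,R$ be positive integers with $\dim_H\mathcal M<k$, and let $n\ge2Rk$. For almost every $(y_1,\dots,y_n)$, each $B\in\mathcal M$ has rank at least $\min(R,\operatorname{rank}B)$ on $V=\operatorname{span}(h_{y_1},\dots,h_{y_n})$.*

*Proof.* Fix $1\le r\le R$ and select $k$ disjoint blocks of $2r$ neurons. For the parameters $\eta$ of a block, put
$$f(B,\eta)=\det\big(B(h_{\eta_a},h_{\eta_{r+b}})\big)_{a,b\le r}.$$
This function is smooth, and analytic in $\eta$. If $\operatorname{rank}B\ge r$, density shows that $f(B,\cdot)\not\equiv0$.

Suppose such a $B$ has rank less than $r$ on $V$. Then $f(B,\cdot)$ vanishes at all $k$ blocks. By analyticity, at each block some partial derivative in $\eta$, possibly of order zero, vanishes and has nonzero gradient. The implicit function theorem locally expresses one coordinate of each block as a smooth function of $B$ and the other coordinates.

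The set $\mathcal M$ is separable, since it has finite Hausdorff dimension. Countably many such charts therefore cover all failures. Each contributes a set of dimension at most $\dim_H\mathcal M+nq-k<nq$, which is null in $\mathbb R^{nq}$. ∎

**Proof of Theorem 4.** For a tangent comparison, let $G',C',S',A',P'$ denote the derivatives of $G,C,S,A,P$. For both kinds of comparison, the six forms $G,S,A,G',S',A'$ depend on the comparison in a locally Lipschitz way.

*Step 1 (the hidden layer).* The union over $\mathcal Q$ of the spans of these six forms has Hausdorff dimension less than $m+6$. Apply Lemma 6 with $R=7d$. For almost every hidden layer, every form $B$ in one of these spans satisfies
$$\operatorname{rank}(B|_V)\ge\min(7d,\operatorname{rank}B).\tag{5}$$
Fix such a layer and fix $\Phi_0$. Steps 2–5 concern a single comparison. Let $Z\subset\mathbb R^{d\times n}$ be the semialgebraic set of weights $W$ for which the conclusion fails for it. We show that $Z$ has codimension at least $m$.

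*Step 2 (choice of remainders).* We choose forms $N_1\in G'+\operatorname{span}(G,S)$ and $N_2\in S'+\operatorname{span}(G,S)$ such that $\mathcal N=\operatorname{span}(N_1,N_2,A,A')$ has the following property:
$$\alpha G+\beta S+N\text{ has infinite rank whenever }(\alpha,\beta)\ne0,\ N\in\mathcal N.\tag{6}$$
Note that the symmetric part of a finite-rank form has finite rank.

For a pair, take $N_1=G'-aG$ and $N_2=S'-bS$, with $a,b$ chosen as follows.

- If $\pi=\pi'$, set $a=1$. Otherwise $a\ne0$ is free.
- If $S'-bS$ has finite rank for some $b$, use that value. It is unique and differs from $0$ and $-1$ by (A2). Otherwise $b\ne0$ is free.

Distinct probability measures are linearly independent, so Lemma 5 and (A2) give (6). We can arrange $|a|\ne|b|$ unless both values are forced to be $1$.

For a tangent, Lemma 5 and (A2) show that $G,S$ are linearly independent modulo finite-rank and skew forms. Choose a linear projection $\Pi$ onto $\operatorname{span}(G,S)$ that annihilates all such forms. Then $N_1=G'-\Pi G'$ and $N_2=S'-\Pi S'$ satisfy (6).

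*Step 3 (reduction to Proposition 2).* Put
$$M_0=G[\Phi]+\varepsilon I,\qquad M_1=S[\Phi],\qquad J=(N_1[\Phi],N_2[\Phi],A[\Phi],A'[\Phi]).$$
Then $P=M+E$ with $E=-tA[\Phi]$. In each case below, $E$ and $E'$ are functions of $J$ alone.

For a pair with $|a|\ne|b|$, we are in case (a). Otherwise $\pi=\pi'$ and $a=b=1$, and there are two possibilities.

- If $S'\ne S$, we use case (b), with $E'=-t(C'-C)[\Phi]$.
- If $S'=S$, then $A'\ne\pm A$ because the systems are inequivalent. We use case (c).

For a tangent, $P'=M\circ L+E'$ for a linear map $L$ determined by $\Pi G'$ and $\Pi S'$. If $L$ is nonscalar, we are in case (a′). If $L=cI$, we replace $P'$ by
$$E'=P'-cP=s\big((G'-cG)[\Phi]-c\varepsilon I\big)-t(C'-cC)[\Phi].$$
This only subtracts $cd\chi$ from $\psi$. If $(G',S')\ne c(G,S)$, we use case (b).

It remains to consider a tangent with $(G',S')=c(G,S)$. Let $F_0=\{f\in F:\pi(f)=0\}$. The functional $\Lambda=\dot\pi-c\pi$ vanishes on products of two elements of $F_0$. Given $g\in F_0$, choose $f\in F_0$ with $\pi(f^2)=1$ and $\pi(fg)=0$. Then
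$$\Lambda(g)=\Lambda(f\cdot fg)-\Lambda((f^2-1)g)=0.$$
So $\Lambda$ vanishes on $F_0$, and $\Lambda(1)=\Lambda(f^2)-\Lambda(f^2-1)=0$. Since $\dot\pi(1)=0$, we get $c=0$ and $\dot\pi=0$. Hence $\dot\rho=A'$ is skew. Regularity gives $A\ne0$ and $A'\ne0$, and we use case (c).

Case (c), the only one requiring $d\ge m+1$, does not occur for reversible systems.

*Step 4 (exceptional weights).* We remove three semialgebraic sets, each of codimension at least $m$.

The first consists of the $W$ admitting a relation
$$\sum_{i=1}^d(\alpha_iG+\beta_iS+N^{i})(\phi_i,\cdot)=0\quad\text{on }V,\tag{7}$$
with $N^i\in\mathcal N$ and the $\alpha_i,\beta_i$ not all zero. For fixed coefficients, (5) and (6) show that this affine condition has codimension at least $7d$. There are at most $6d$ coefficients, so the set has codimension at least $d$.

The second consists of the $W$ for which the Gram matrix of a system involved is singular. By positivity, this gives a nontrivial relation $\sum_i\alpha_iG(\phi_i,\cdot)=0$ for that system. The same count gives codimension at least $6d$.

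The third consists of the $W$ for which the nonvanishing hypothesis of case (b) or (c) fails.

- In case (b), failure prescribes all the values $B(\phi_i,\phi_i)$ for a fixed nonzero symmetric form $B$. By (5), this is a nontrivial quadratic equation in each row of $W$. The codimension is at least $d$.
- In case (c), failure means $B[\Phi]=0$ for one of two nonzero skew forms $B$. If all $B(\phi_i,\cdot)$ vanish on $V$, then (5) gives at least $d$ conditions. If one does not vanish, each of the other $d-1$ rows satisfies a nontrivial affine equation. The codimension is at least $d-1\ge m$.

*Step 5 (codimension of $Z$).* Suppose $Z$ has codimension less than $m$. It then contains a smooth manifold $\mathcal Y$ of codimension less than $m$ that avoids the exceptional sets. Shrink $\mathcal Y$ so that $J|_{\mathcal Y}$ has constant rank, and let $\mathcal Y_0$ be a nonempty level set. Its tangent space is $T\mathcal Y\cap\ker dJ$, which has codimension less than $m$ in $\ker dJ$.

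There is no relation (7). We can thus choose variations $\dot\phi_k\in V$ with $N(\phi_i,\dot\phi_k)=0$ for all $N\in\mathcal N$, while prescribing $G(\phi_i,\dot\phi_k)$ and $S(\phi_i,\dot\phi_k)$ arbitrarily. Since $\mathcal N$ is closed under transposition, these variations lie in $\ker dJ$. So the differential of $W\mapsto M$ maps $\ker dJ$ onto the space of real symmetric pencils.

Consequently, $M(\mathcal Y_0)$ contains a real manifold of codimension less than $m$. On $\mathcal Y_0$, the pencils $E,E'$ are constant and $(\chi,\psi)\in\Sigma_m$. This contradicts Proposition 2, because the real points of a complex algebraic set have dimension at most its complex dimension.

*Step 6 (all comparisons at once).* Treat pairs and tangents separately. Let $u$ list the values of the six forms on the neurons and the components of $\Phi_0$. As the comparison varies, $u$ ranges over a subset $\mathcal U$ of a Euclidean space with $\dim_H\mathcal U<m$.

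Failure is a semialgebraic condition on $(u,W)$. Take a $C^1$ cylindrical decomposition of the failure set, with the coordinates of $u$ first. Each cell is a locally Lipschitz, fiber-preserving image of $D\times(0,1)^k$, where $D$ is a cell in $u$-space and $k$ is the fiber dimension.

If $D$ meets $\mathcal U$, Step 5 gives $k\le dn-m$. The weights lying over $D\cap\mathcal U$ therefore have Hausdorff dimension at most $\dim_H\mathcal U+dn-m<dn$. There are finitely many cells, so the failing weights form a null set. ∎

## Appendix D. Proofs of Theorems 1–3 and Proposition 1

**Proof of Theorem 1.** The inequivalent pairs in $\mathcal R^2$ have Hausdorff dimension at most $2p$. If two systems share $m$ eigenvalues, then $(\chi,\psi)\in\Sigma_m$. Apply Theorem 4 with $m=2p+1$. The pairs with a fixed first member have dimension at most $p$, so $m=p+1$ gives the last assertion. ∎

**Proof of Theorem 2.** Let $\Delta_p\subset\mathbb R^{2p+3}$ be the $p$-skeleton of the standard $(2p+2)$-simplex. The van Kampen–Flores theorem states that no continuous map $\Delta_p\to\mathbb R^{2p}$ is injective (Matoušek, 2003, Chapter 5).

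Let $k$ be the heat kernel at time one on the circle, with respect to the uniform probability measure. Let $X$ be uniform. For $\theta\in\Delta_p$, let $Y-X$ be independent of $X$, with density
$$k(x)+\eta\sum_{l=1}^{2p+3}\theta_l\cos(lx)\qquad\text{or}\qquad k(x)+\eta\sum_{l=1}^{2p+3}\theta_l\sin(lx),$$
where $0<\eta<\min k$.

Both families are injective affine images of $\Delta_p$, so they are compact of box dimension $p$. They satisfy (A1). They satisfy (A2) because $S+S'$ differs from twice the heat form by a finite-rank form. The first family is reversible. In the second, reversal replaces $\theta$ by $-\theta\notin\Delta_p$. Distinct members of either family are therefore inequivalent.

In the first family, the eigenvalues are real. The $\min(d,2p)$ largest, listed in order, depend continuously on $\theta$ and so cannot be injective.

In the second family, $G$ and $S$ are constant, so the trace of (1) is constant. If $d\le2p+1$, the characteristic polynomial has at most $2p$ nonconstant real coefficients. They too are continuous in $\theta$ and cannot be injective. ∎

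**Proof of Theorem 3.** Let $\mathcal Q$ contain all pairs $(\rho_\theta,\rho_{\theta'})$ with $\theta\ne\theta'$, and all tangents $(\rho_\theta,\partial_v\rho_\theta)$ with $|v|=1$. Since the family is $C^2$, we have $\dim_H\mathcal Q\le2p$. Fix a dictionary satisfying Theorem 4 with $m=2p+1$.

Suppose (3) fails for every $\kappa>0$. Then there are $\theta_i\ne\theta_i'$ and monic divisors $a_i,a_i'$ of one fixed degree $k\ge m$ such that
$$\|a_i-a_i'\|=o(\delta_i),\qquad\delta_i=|\theta_i'-\theta_i|.$$
All roots lie in the unit disc. Along a subsequence, $\theta_i\to\theta$, $\theta_i'\to\theta'$, $(\theta_i'-\theta_i)/\delta_i\to v$, and $a_i,a_i'\to a$. The polynomial $a$ divides both $\chi_\theta$ and $\chi_{\theta'}$. Theorem 4 for pairs gives $\theta=\theta'$.

Write $\chi_{\theta_i'}=a_i'b_i'$, where the $b_i'$ are bounded. Then
$$\frac{\chi_{\theta_i'}-\chi_{\theta_i}}{\delta_i}\equiv\frac{(a_i'-a_i)\,b_i'}{\delta_i}\pmod{a_i}.$$
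The left side tends to $\partial_v\chi_\theta$ and the right side tends to zero. Remainders modulo monic polynomials of fixed degree are continuous, so $a$ divides $\partial_v\chi_\theta$.

Since $\det P(z,1)=\det(G_\theta[\Phi]+\varepsilon I)\,\chi_\theta(z)$, the polynomial $a$ divides both $\det P(z,1)$ and its derivative in the direction $v$. This contradicts Theorem 4 for tangents. ∎

**Proof of Proposition 1.** Suppose first that one of $\rho,\rho'$ is deterministic. If $S+S'$ had finite rank, the argument of Lemma 5 would make $\rho+\rho^\top+\rho'+\rho'^\top$ absolutely continuous with respect to $\nu\otimes\nu$, where $\nu=\pi+\pi'$. This is impossible, because that positive measure charges the graph of a map, which is $\nu\otimes\nu$-null.

Otherwise both systems are of type 2 or 3. Let $f\ne0$ be centered in $L^2(\pi)$. For type 2, the generator is self-adjoint and
$$S(f,f)=\|e^{\tau\mathcal L/2}f\|^2>0.$$
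For type 3, put $g=\mu(\mu-\mathcal L)^{-1}f\ne0$. Dissipativity of $\mathcal L$ gives
$$S(f,f)=\langle g-\mu^{-1}\mathcal Lg,\ g\rangle\ge\|g\|^2>0.$$
Likewise $S'$ is nonnegative. Since $\pi$ is atomless, $S+S'$ is positive definite on an infinite-dimensional subspace of $F$, and so has infinite rank. ∎
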